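# LINEAR PROGRAMMING METHOD FOR BEST APPROXIMATION BY POSITIVE SUMS FROM A TOTALLY POSITIVE KERNEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Best uniform approximation by $n$-term sums from a totally positive kernel, with nonnegative coefficients and free nodes, is reduced to linear programming under mild regularity conditions. For positive exponential sums and a Lipschitz function given by piecewise polynomials, an $n$-term sum whose error is within $\varepsilon$ of the least possible is computed in time polynomial in $n$, $\log(1/\varepsilon)$ and the length of the data.

## 1. Introduction

Let $X$ be a compact set of real numbers, let $f$ be continuous on $X$, and let $K$ be continuous on $X\times[0,1]$. Denote by $V_n$ the class of sums

$$u(x)=\sum_{j=1}^{n}c_jK(x,t_j),\qquad c_j\ge 0,\quad 0\le t_j\le 1, \tag{1}$$

and by $E_n(f)$ the distance from $f$ to $V_n$ in the maximum norm. Any compact interval may take the place of $[0,1]$. We assume that $K$ is *totally positive*, that is, $\det[K(x_i,t_j)]\ge0$ whenever $x_1<\dots<x_p$ and $t_1<\dots<t_p$. It is *strictly* totally positive if all these determinants are positive. The main examples are exponential sums, $K=e^{xt}$, partial fractions, $K=1/(1-xt)$, and mixtures of normal distributions with a given variance.

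The class $V_n$ is in general not convex. Uniqueness and alternation theorems for the classical kernels are due to Braess [2], [3]. Our concern is computation.

For rational functions the inequality $|f-P/Q|\le d$ becomes linear on multiplication by $Q$, and the differential correction algorithm [4] rests on this fact. Exponential sums have no denominator to clear. Algorithms of Remes type (see [7]) need a good start. The method of [1] yields short sums with complex exponents, but does not yield best approximations. A grid search for the nodes takes time exponential in $n$. Descent methods which solve a linearized problem at each step ([8], [14]) make sense for any smooth family, but come with no bound on the number of steps. Har-El and Kaniel [8], whose paper is our starting point, assert that their method converges from any start for rational functions. The example ending Section 4 shows that this assertion is false.

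Here we show that linear programming solves problem (1) without any linearization.

(i) If $K$ is strictly totally positive, also at one point outside the convex hull of $X$, a single linear program finds a sum with the fewest terms for any tolerance $d>0$ that positive sums can meet (Theorem 1).

(ii) If $K$ is totally positive and Lipschitz in $t$, and no $K(\cdot,t)$ vanishes identically, then for every continuous $f$ a sum in $V_n$ with error at most $E_n(f)+\varepsilon$ is obtained from the optimal values of $O(n\log^2(n/\varepsilon))$ linear programs. These values are needed only to an accuracy of order $\varepsilon/n$ (Theorem 2).

(iii) These programs are infinite, but if $f$ and $K$ are given by piecewise polynomials the whole computation takes polynomial time (Theorem 3). This applies to the three examples above.

No initial approximation, separation of the nodes or nondegeneracy is assumed, and the number of terms is not increased. We know of no earlier algorithm for (1) with a polynomial time bound, even for the approximation of $1/x$ by exponentials. Coefficients of both signs are covered only when they bring no gain, as happens for completely monotone $f$.

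Propositions 1 and 2 below are forms of classical results: the variation diminishing property [12] and the necessity of Braess's alternation condition. For exact interpolation, the counterpart of (i) is the Markov–Krein theory of principal representations [13]; see also [16]. The taut string, which has the fewest local extrema in a tube [5], suggested (i). The construction in (ii) was suggested by the greedy construction of a polygon with the fewest links [10].

## 2. The linear programming algorithm

Write $K_t=K(\cdot,t)$. For $0\le\tau\le1$ denote by $C(\tau)$ the convex cone of functions

$$u=\int_{[\tau,1]}K_t\,d\mu(t),\qquad \mu\ge0 .$$

We always regard $u$ as given together with its measure $\mu$. The *nodes* of $u$ are the points of the support of $\mu$, and $|u|$ is the total mass. A *real sum* $v$ is a finite combination of the $K_t$ with coefficients of any sign, and $|v|$ is the sum of their absolute values.

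The first problem uses a point $x_0$ lying to the left or to the right of all of $X$, at which $K$ is also defined.

LINEAR PROGRAMMING PROBLEM (LP1). Given $d>0$, minimize $u(x_0)$ over $u\in C(0)$ subject to $-d\le f(x)-u(x)\le d$ for $x\in X$.

For $K=e^{xt}$ and $X\subset(0,\infty)$ we may take $x_0=0$. The objective is then the sum of the coefficients.

We shall see that an exact solution of LP1 has the fewest possible terms. An approximate solution may have arbitrarily many. The algorithm is therefore based on a second problem, of which only the optimal value is used.

LINEAR PROGRAMMING PROBLEM (LP2). Given a continuous $g$ and $\tau\in[0,1]$, minimize $e$ over $u\in C(\tau)$ subject to $-e\le g(x)-u(x)\le e$ for $x\in X$. Denote the optimal value by $D(g,\tau)$.

For the algorithm we normalize so that

$$\|f\|\le1,\qquad 0\le K\le 1, \tag{2}$$

and assume that, for some positive integers $\Lambda$ and $L$,

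$$|u|\le\Lambda\|u\|\qquad (u\in C(0)), \tag{3}$$

$$\|K_t-K_s\|\le L|t-s|. \tag{4}$$

Condition (3) holds as soon as no $K_t$ vanishes identically, since by compactness some finite sum $\sum_iK(x_i,t)$ is then bounded away from zero. If $u\in C(\tau)$ approximates $g$ at least as well as $0$ does, then

$$|u|\le2\Lambda\|g\|. \tag{5}$$

Hence $D(g,\tau)$ and $E_n(f)$ are attained.

Fix $n\ge1$ and $0<\varepsilon\le\frac12$, and put $\eta=\varepsilon/(9n)$. All values of LP2, and all norms, are computed with an error at most $\eta$. A tilde marks a computed value.

**Bisection.** Let $\varphi$ have Lipschitz constant $\ell$ on $[0,A]$. To *bisect $\varphi$ at the level $\theta$* means the following. If $\tilde\varphi(0)>\theta$, report failure. Otherwise, if $\tilde\varphi(A)\le\theta$, return $A$. In the remaining case halve the interval repeatedly, keeping $\tilde\varphi\le\theta$ at the left end and $\tilde\varphi>\theta$ at the right end, until its length is at most $\eta/\ell$, and return the right end. A returned point $z$ satisfies

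$$\varphi(z)\le\theta+2\eta,\qquad\text{and either } z=A \text{ or } \varphi(z)>\theta-\eta. \tag{6}$$

**The sweep.** Given $d\in[0,1]$, put $d_k=d+6k\eta$, $u_0=0$ and $g_0=f$. For $k=0,\dots,n-1$ do the following, abandoning the sweep if a failure is reported.

(a) Bisect $t\mapsto D(g_k,t)$ on $[0,1]$ at the level $d_k+\eta$, with $\ell=4\Lambda L$. Call the result $\tau$.

(b) Bisect $s\mapsto D(g_k-sK_\tau,\tau)$ on $[0,3\Lambda]$ at the level $d_k+4\eta$, with $\ell=1$. Call the result $c$.

(c) Set $u_{k+1}=u_k+cK_\tau$ and $g_{k+1}=f-u_{k+1}$.

Thus the next node is pushed as far to the right as the tolerance permits, and is then given as large a coefficient as the tolerance permits. Both decisions are made as though arbitrarily many further terms were available. Neither is ever revised.

**The choice of $d$.** Call $d$ *accepted* if its sweep is completed and the computed norm of $g_n$ is at most $d_n+\eta$. It will be shown that $d=1$ is accepted. Halve $[0,1]$ repeatedly, taking an accepted midpoint as the new right end and any other midpoint as the new left end, until the length is at most $\eta$. The output is the sum $u_n$ belonging to the final right end.

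## 3. Convergence

We prove the following two statements.

THEOREM 1. *Let $K$ be continuous and strictly totally positive on $(X\cup\{x_0\})\times[0,1]$, where $x_0<\min X$ or $x_0>\max X$. Let $d>0$ and suppose that* LP1 *is feasible. Then* LP1 *has a solution. Every solution is a finite sum, and has no more terms than any real sum $v$ with $\|f-v\|\le d$. In particular, if $d=E_n(f)>0$, it is a best approximation to $f$ from $V_n$.*

THEOREM 2. *Let $f$ and $K$ be continuous, let $K$ be totally positive, and assume* (2)–(4). *Then the algorithm returns $u\in V_n$ with*

$$\|f-u\|\le E_n(f)+\varepsilon .$$

*It uses $O(n\log^2(n\Lambda L/\varepsilon))$ values of* LP2 *and $O(\log(n/\varepsilon))$ norms, each to accuracy $\varepsilon/(9n)$. The implied constants are absolute.*

In the next two propositions $\sigma_1,\dots,\sigma_m$ denote alternating signs $\pm1$.

PROPOSITION 1. *Let $K$ be strictly totally positive, and let $h=\sum a_jK_{t_j}$, where the $t_j$ increase and the $a_j$ are not all zero. If $\sigma_ih(x_i)\ge0$ at points $x_1<\dots<x_m$, then $\sigma_ia_{j_i}>0$ for some $j_1<\dots<j_m$. The same holds with the two variables interchanged.*

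PROOF. Discard the zero coefficients and divide the rest into maximal consecutive blocks of constant sign. Let these signs be $\rho_1,\dots,\rho_p$. Then $h=\sum\rho_kh_k$, where $h_k$ is the sum of $|a_j|K_{t_j}$ over the $k$th block. If $p>m$ the conclusion is clear.

Let $p\le m$ and $0\le q\le m-p$. By multilinearity, all minors of the matrix $[h_k(x_{q+i})]_{i,k=1}^p$ are positive. Cramer's rule gives

$$\rho_1=\sum_{i=1}^p(-1)^{i-1}w_i\,h(x_{q+i}),\qquad w_i>0 .$$

Multiplying by $\sigma_{q+1}$ we get $\sigma_{q+1}\rho_1\ge0$. Thus $\rho_1=\sigma_{q+1}$ for every such $q$. This forces $p=m$ and $\rho_1=\sigma_1$, as required. The hypothesis on $K$ is symmetric in the two variables. ∎

PROPOSITION 2. *Let $K$ be strictly totally positive, let $u$ be a best approximation to $g$ from $C(\tau)$, and let $e=\|g-u\|>0$. Then $u$ has finitely many nodes. Moreover, for $k\ge1$:*

(i) *if $u$ has $k$ nodes, then $g-u$ takes the values $e,-e,\dots,e$ at $2k-1$ increasing points of $X$;*

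(ii) *if $u$ has $k$ nodes in $(\tau,1]$, then $g-u$ takes the values $-e,e,\dots,-e,e$ at $2k$ increasing points of $X$.*

PROOF. Put $r=g-u$ and $M=\{x:|r(x)|=e\}$. Let $\tau\le s_1<\dots<s_m\le1$, where $s_i$ is a node of $u$ whenever $\sigma_i=1$. We claim that

$$r(x_i)=\sigma_ie\quad(i=1,\dots,m)\qquad\text{for some } x_1<\dots<x_m. \tag{7}$$

Consider the vectors

$$z(x)=\big(\sigma_iK(x,s_i)\operatorname{sign}r(x)\big)_{i=1}^m,\qquad x\in M .$$

Their convex hull is compact. Suppose that it misses the nonnegative orthant. By separation there are $a_i\ge0$ such that $h=-\sum\sigma_ia_iK_{s_i}$ satisfies $rh>0$ on $M$. For each $i$ with $\sigma_i=1$, replace $K_{s_i}$ by the average of $K_t$ over a small neighborhood of $s_i$ with respect to the measure of $u$. The inequality $rh>0$ on $M$ persists. For small $\lambda>0$ we then have $u+\lambda h\in C(\tau)$ and $\|r-\lambda h\|<e$, a contradiction.

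Hence some convex combination of the $z(x)$ is nonnegative. This gives a function $H(t)=\sum_lb_lK(y_l,t)$, with distinct $y_l\in M$ and $\operatorname{sign}b_l=\operatorname{sign}r(y_l)$, such that $\sigma_iH(s_i)\ge0$ for all $i$. Proposition 1, with the variables interchanged, yields (7).

Now take for the $s_i$ any $k$ nodes of $u$, together with one point between each consecutive pair. We obtain $2k-1$ alternation points as in (i). Since $r$ is uniformly continuous and $e>0$, this bounds $k$, so the nodes are finite in number. For (ii), do the same with the nodes in $(\tau,1]$ and add the point $s_1=\tau$ with $\sigma_1=-1$. ∎

PROOF OF THEOREM 1. Since $K(x_0,t)$ is positive and continuous, the masses are bounded along a minimizing sequence. By weak compactness LP1 has a solution.

Let $u$ be any solution, and extend $f$ by $f(x_0)=u(x_0)-d$. On $X\cup\{x_0\}$ the error of $u$ is exactly $d$. A member of $C(0)$ with smaller error would be feasible for LP1 and would have a smaller value at $x_0$. Thus $u$ is a best approximation on $X\cup\{x_0\}$, and it has a finite number $k$ of nodes. We may assume $k\ge1$.

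By Proposition 2(i), $f-u$ takes the values $d,-d,\dots,d$ at $2k-1$ increasing points. The point $x_0$ could only be the first or the last of them, whereas $(f-u)(x_0)=-d$. Hence they all lie in $X$.

If $\|f-v\|\le d$ on $X$, then $v-u$ is alternately $\ge0,\le0,\dots,\ge0$ at these points. Either $v$ and $u$ have the same coefficients, or Proposition 1 gives $k$ positive coefficients of $v-u$. In both cases $v$ has at least $k$ positive coefficients. ∎

The algorithm needs a comparison which also locates the nodes, and which does not require strict positivity.

PROPOSITION 3. *Let $K$ be totally positive and satisfy* (3). *Let $v$ be a real sum with no negative coefficient to the left of $\tau$ and with at most $k$ nodes in $(\tau,1]$. If*

$$\|g-v\|<D(g,\tau), \tag{8}$$

*then some best approximation to $g$ from $C(\tau)$ has at most $k$ nodes in $(\tau,1]$.*

PROOF. Suppose first that $K$ is strictly totally positive. Let $u$ be any best approximation, with $k'\ge1$ nodes in $(\tau,1]$. By (8) and Proposition 2(ii), $v-u$ has the signs $-,+,\dots,-,+$ at $2k'$ increasing points. By Proposition 1 its coefficients contain the same pattern. The first coefficient in the pattern is negative, so its node is at least $\tau$. The $k'$ positive ones therefore belong to points of $(\tau,1]$, and these must be nodes of $v$. Hence $k'\le k$.

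In the general case let $0<\delta\le1/(4\Lambda)$. Choose a finite $Y\subset X$ such that for each $x\in X$ there is $y\in Y$ with $|g(x)-g(y)|\le\delta$ and $|K(x,t)-K(y,t)|\le\delta$ for all $t$.

There is a continuous strictly totally positive kernel $K'$ on $Y\times[0,1]$ with $|K'-K|\le\delta$. Indeed, take

$$K'(y,t)=\sum_{j=0}^pA_{yj}\binom pj s^j(1-s)^{p-j},\qquad s=\gamma+(1-2\gamma)t .$$

Here $p\ge\#Y$ is large, $\gamma>0$ is small, and $A$ is a matrix with all minors positive which is close to $[K(y,j/p)]$. Such an $A$ exists by Whitney's theorem: every matrix with nonnegative minors is a limit of matrices with positive minors [15, Ch. 2]. Bernstein's theorem gives the required closeness to $K$. The minors of the Bernstein basis on $0<s<1$ are positive multiples of generalized Vandermonde determinants in $s/(1-s)$. The Cauchy–Binet formula therefore shows that all minors of $K'$ are positive.

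For $w$ a real sum or a member of $C(0)$, let $w'$ be formed from the same measure with $K'$. Then

$$\big|\,\|g-w'\|_Y-\|g-w\|\,\big|\le\delta(1+2|w|). \tag{9}$$

For $w\in C(0)$ we also have $\|w'\|_Y\ge\|w\|-2\delta|w|\ge|w|/(2\Lambda)$. Consequently $\|g-w'\|_Y$ has a minimizer $u_\delta\in C(\tau)$, and $|u_\delta|\le4\Lambda\|g\|$.

By (9), both $\|g-u_\delta'\|_Y$ and $\|g-u_\delta\|$ tend to $D(g,\tau)$ as $\delta\to0$, while $\|g-v'\|_Y$ tends to $\|g-v\|$. For small $\delta$ the first part of the proof thus applies to $K'$, and $u_\delta$ has at most $k$ nodes in $(\tau,1]$. Along a subsequence its nodes and coefficients converge. The limit is the required best approximation. ∎

From now on the hypotheses of Theorem 2 are in force.

PROPOSITION 4. *For any $d\in[0,1]$, as long as the sweep is not abandoned, $\|g_k\|\le2$, $|u_k|\le3\Lambda$, and the Lipschitz constants used in* (a) *and* (b) *are valid. If step* (a) *does not fail, neither does* (b), *and*

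$$D(g_k,\tau)\le d_k+3\eta,\qquad\text{and either }\tau=1\text{ or }D(g_k,\tau)>d_k, \tag{10}$$

$$d_k+3\eta<D(g_{k+1},\tau)\le d_{k+1}. \tag{11}$$

PROOF. Note that $d_k<2$ for $k\le n$. The two bounds hold for $k=0$. Assume them for $k$.

The function $D(g_k,t)$ is nondecreasing in $t$. For $t<t'$, take a best approximation from $C(t)$ and move all its mass in $[t,t']$ to $t'$. By (4) and (5) the error increases by at most $4\Lambda L(t'-t)$. This justifies the constant in (a), and (10) follows from (6).

The function $\varphi(s)=D(g_k-sK_\tau,\tau)$ has Lipschitz constant $1$, because $\|K_\tau\|\le1$. By (10), $\tilde\varphi(0)\le d_k+4\eta$, so (b) does not fail. By (3), a member of $C(0)$ of mass at least $3\Lambda$ has distance at least $2$ from $f$. Hence $\varphi(3\Lambda)\ge2>d_k+3\eta$, and (6) gives (11) in either of its alternatives.

By (11), $\|g_{k+1}-w\|\le2$ for some nonnegative function $w$. Thus $-2\le g_{k+1}\le f\le1$. It follows that $\|u_{k+1}\|\le3$ and $|u_{k+1}|\le3\Lambda$. ∎

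PROPOSITION 5. *If $E_n(f)\le d\le1$, the sweep is completed and*

$$E_{n-k}(g_k)\le d_k,\qquad k=0,\dots,n, \tag{12}$$

*where $V_0=\{0\}$. In particular $\|f-u_n\|\le d_n$.*

PROOF. For $k=0$ this is the hypothesis. Suppose that $k<n$ and that $\|g_k-v\|\le d_k$ for some $v\in V_{n-k}$. Then $D(g_k,0)\le d_k$, so step (a) does not fail, and (10), (11) hold.

The sum $v$ has at most $n-k-1$ nodes in $(\tau,1]$. This is trivial if $\tau=1$. Otherwise (10) shows that $v\notin C(\tau)$, so one of its nodes is less than $\tau$.

The real sum $v-cK_\tau$ has no negative coefficient to the left of $\tau$, and by (11)

$$\|g_{k+1}-(v-cK_\tau)\|=\|g_k-v\|\le d_k<D(g_{k+1},\tau).$$

By Proposition 3, $g_{k+1}$ has a best approximation $w$ from $C(\tau)$ with at most $n-k-1$ nodes in $(\tau,1]$.

It remains to see that $\tau$ is not a node of $w$. Suppose that its coefficient is $b>0$. Then $w-bK_\tau\in C(\tau)$, and so $\varphi(c+b)\le\varphi(c)$, with $\varphi$ as in the preceding proof. But $\varphi$ is convex, being the distance to a convex set along a line, and $\varphi(0)<\varphi(c)$ by (10) and (11). This implies $\varphi(c+b)>\varphi(c)$, a contradiction.

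Thus $w\in V_{n-k-1}$, and (11) gives (12) for $k+1$. ∎

PROOF OF THEOREM 2. By Proposition 5 every $d$ in $[E_n(f),1]$ is accepted, and $E_n(f)\le\|f\|\le1$. The left end in the search for $d$ therefore never exceeds $E_n(f)$, and the final right end satisfies $d\le E_n(f)+\eta$. Since this $d$ is accepted,

$$\|f-u_n\|\le d+(6n+2)\eta\le E_n(f)+(6n+3)\eta\le E_n(f)+\varepsilon .$$

There are $O(\log(1/\eta))$ sweeps. Each uses at most one norm and $2n$ bisections, and each bisection uses $O(\log(\Lambda L/\eta))$ values of LP2. ∎

The outputs lie in a compact subset of $V_n$. Hence, whenever the best approximation is unique, they converge to it uniformly as $\varepsilon\to0$.

## 4. Application

We now count bit operations. Let $\varepsilon$ be a power of $\frac12$, and let $X$ be a finite union of closed intervals with rational ends, single points being allowed. We say that $f$ is *given to accuracy $\delta$* if $X$ is divided into finitely many such intervals, and on each we are given the list of rational coefficients of a polynomial within $\delta$ of $f$. For $K$ we divide both $X$ and $[0,1]$ and use a polynomial in two variables on each product of pieces.

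THEOREM 3. *Under the hypotheses of Theorem 2, let $f$ and $K$ be given to accuracy $\delta=\varepsilon/(200n\Lambda^2)$. Then the algorithm can be carried out in time polynomial in $n$, $\log(\Lambda L/\varepsilon)$ and the binary length of the two descriptions.*

PROOF. All nodes and coefficients come from bisection, and so have $O(\log(n\Lambda L/\varepsilon))$ digits. By Proposition 4, each function $g$ submitted to LP2 has the form $f-u$ with $u\in V_n$, $|u|\le6\Lambda$ and $\|g\|\le5\Lambda$. We thus have a piecewise polynomial $\hat g$, of polynomial length, within $(1+6\Lambda)\delta$ of $g$. By (5) we may restrict LP2 to measures of mass at most $10\Lambda^2$.

Replace $g$ and $K$ by the piecewise polynomials $\hat g$ and $\hat K$, treating the pieces as disjoint sets. Then replace each piece of $X$ and of $[\tau,1]$ by an equally spaced grid, so fine that this changes the optimal value by at most $\delta$. The derivatives of the polynomials have bounds of polynomial length, so the grid points can be taken of polynomial length too. The grids are never listed. The total change of the optimal value is at most $(2+6\Lambda+10\Lambda^2)\delta\le\eta$.

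Write $\hat K(x,t)=a(x)\cdot m(t)$. The vector $m(t)$ has one block for each piece of $[\tau,1]$. The block of the piece containing $t$ is $(1,t,\dots,t^p)$, where $p$ bounds the degrees, and the other blocks vanish. Let $\Pi$ be the convex hull of $0$ and the points $10\Lambda^2m(t)$, with $t$ in the grid. We have to minimize $e$ subject to

$$y\in\Pi,\qquad |\hat g(x)-a(x)\cdot y|\le e\quad\text{for all grid points }x. \tag{13}$$

The dimension of this problem is polynomially bounded.

A polynomial with rational coefficients can be maximized exactly over such a grid in polynomial time. One locates the real zeros of its derivative to within one mesh width, and compares the neighboring grid points and the ends. This allows us to maximize any linear function over $\Pi$, and to find a violated inequality of the second kind in (13) if there is one.

For rational polyhedra with a given bound on the length of their vertices or defining inequalities, exact optimization and exact separation reduce to each other in polynomial time [6, Theorem 6.4.9]. Hence we can separate over $\Pi$, therefore over the polyhedron (13), and therefore minimize $e$ over (13). Norms are computed by the same maximization in one variable. ∎

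In the classical families the nodes need not be confined in advance to a compact interval.

COROLLARY 1. *Let $\|f\|\le1$ on $X=[-1,1]$, let $f$ have a known Lipschitz constant $H\ge1$, and let $f$ be given to accuracy $\varepsilon/(1600n)$. Consider either of the families*

$$\sum_{j=1}^nc_je^{t_jx-|t_j|}\quad(t_j\text{ real}),\qquad\qquad\sum_{j=1}^nc_j\frac{1-|t_j|}{1-t_jx}\quad(|t_j|<1),$$

*with $c_j\ge0$. A member whose error is within $\varepsilon$ of the infimum over the family can be computed in time polynomial in $n$, $\log(H/\varepsilon)$ and the length of the description of $f$.*

The factors $e^{-|t_j|}$ and $1-|t_j|$ merely normalize the terms.

PROOF. Both kernels are strictly totally positive [12] and bounded by $1$. Also $K(1,t)+K(-1,t)\ge1$, so $\Lambda=2$.

Let $\theta$ be the largest power of $\frac12$ not exceeding $\varepsilon/(4H)$. We need consider only sums $u$ with $\|f-u\|\le1$, and these have $|u|\le4$. Replacing $u(x)$ by $u((1-\theta)x)$ increases the error by at most $H\theta\le\varepsilon/4$. In the second family this puts all nodes in $[-1+\theta,1-\theta]$. In the first family it multiplies $c_j$ by $e^{-\theta|t_j|}$. The terms with $|t_j|>B$ can then be dropped at a cost $4e^{-\theta B}\le\varepsilon/4$, where $B$ is the least power of $2$ exceeding $\theta^{-1}\log(16/\varepsilon)$.

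It suffices therefore to apply Theorem 3 on these compact intervals with tolerance $\varepsilon/2$. After rescaling to $[0,1]$ we may take $L=4B$ in the first family and $L=4/\theta$ in the second. It remains to give the kernels to accuracy $\delta$. Put $b=\log(1/\delta)$.

The first kernel is $e^{-z}$, where $z=|t|(1-x\operatorname{sign}t)$. Cut the $t$-interval at $0,\pm1,\pm2,\pm4,\dots$, and the $x$-interval at the points $\pm(1-2^{-j})$ with $1\le2^j\le B$. On each rectangle either $z\le2$, or $z$ varies by a factor at most $4$. So either $z\ge b$ throughout, and we use the polynomial $0$, or $z\le4b+2$ throughout, and we use a Taylor polynomial of degree $O(b)$.

For the second kernel cut both intervals at the points $\pm(1-2^{-j})$ with $1\le2^j\le1/\theta$. On each rectangle $1-xt$ varies by a factor at most $4$, and a geometric series of length $O(b)$ suffices. ∎

Suppose that $f$ is a uniform limit of positive exponential sums. Then the exponential sum just computed is also within $\varepsilon$ of the best among $n$-term sums with *arbitrary real coefficients* and real exponents. Indeed, let $v$ be such a sum and let $d>\|f-v\|$. Choose an interval containing the exponents of $v$ and those of some positive sum within $d$ of $f$. Theorem 1 gives a positive sum with at most $n$ terms and error at most $d$. (For completely monotone $f$ the positivity of the best approximation is known [11].)

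In particular, $1/x=\int_0^\infty e^{-xt}dt$ is given on $[1,R]$ by Taylor polynomials on dyadic intervals. Thus the problem treated in [7], best approximation of $1/x$ on $[1,R]$ by $n$ exponentials, is solved to within $\varepsilon$ in time polynomial in $n$, $\log R$ and $\log(1/\varepsilon)$.

The next application is to the minimum distance estimator of a finite mixture. It attains the optimal statistical rate [9], but has been regarded as expensive because its definition is not convex [17, §1.5]. Let $\Phi$ be the standard normal distribution function.

COROLLARY 2. *Let $F_N$ be the empirical distribution function of rational numbers $x_1<\dots<x_N$. Among the mixtures $G(x)=\sum_{j=1}^nc_j\Phi(x-t_j)$, with $c_j\ge0$, $\sum c_j=1$ and $t_j$ real, one which minimizes $\sup_x|G(x)-F_N(x)|$ to within $\varepsilon$ can be computed in time polynomial in $n$, $\log(1/\varepsilon)$ and the length of the data.*

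PROOF. We obtain the accuracy $4\varepsilon$ for $\varepsilon\le\frac14$, which suffices. The distance equals $1/(2N)+\Delta(G)$, where

$$\Delta(G)=\max_i\big|G(x_i)-(i-\tfrac12)/N\big| .$$

At a cost $\varepsilon$ the $t_j$ may be moved into $[x_1-b,x_N+b]$, where $b$ is an integer of order $\sqrt{\log(1/\varepsilon)}$. Let $\Delta^*\le1$ be the least value of $\Delta$ under this restriction.

Adjoin a point $x_{N+1}>x_N$ and put

$$K(x_i,t)=\varepsilon\Phi(x_i-t),\quad f(x_i)=\varepsilon(i-\tfrac12)/N\quad(i\le N),\qquad K(x_{N+1},t)=f(x_{N+1})=1 .$$

The kernel $\Phi(x-t)$ is the composition of the totally positive kernels $1_{\{y\le x\}}$ and $\Phi'(y-t)$, and so is totally positive [12]. The last row of $K$ is its limit as $x\to\infty$. Hence $K$ is totally positive, with $\Lambda=1$. Each $\Phi(x_i-t)$ is given to accuracy $\delta$ by two constants and a rounded Taylor polynomial of degree $O(\log(1/\delta))$.

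Theorem 3, with tolerance $\varepsilon^2$, gives $u\in V_n$ with $\|f-u\|\le\varepsilon(\Delta^*+\varepsilon)$. Its coefficients define a function $G$ with $\Delta(G)\le\Delta^*+\varepsilon$, and their sum is within $2\varepsilon$ of $1$. Dividing by this sum changes $G$ by at most $2\varepsilon$. ∎

Finally we show that descent by linearization does not have the assured convergence claimed in [8].

EXAMPLE. The algorithm of [8] acts on $R=P/Q$, with $S=R-f$, as follows. It chooses polynomials $A=\sum\xi_jx^j$ and $B=\sum\zeta_jx^j$, of the degrees allowed for $P$ and $Q$, with $|\xi_j|,|\zeta_j|\le1$. They maximize $z\in[0,\|S\|]$ subject to

$$\operatorname{sign}S\cdot\Big(S+\frac{A-RB}{Q}\Big)+z\le\|S\| \tag{14}$$

at the positive local maxima and negative local minima of $S$. It then passes to $R_\lambda=(P+\lambda A)/(Q+\lambda B)$, where $\lambda$ minimizes the norm of $S_\lambda=R_\lambda-f$.

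Take $f(x)=7x+x^3$ on $[0,1]$, with $\deg P\le2$ and $\deg Q\le1$. Every $S$ is a nonconstant rational function, so it has finitely many extrema, as [8] requires. The least error is at most $1$, as $R=7x$ shows. Start from

$$P=0.03-99.98x+600x^2,\qquad Q=0.01+100x .$$

*We show that the error of every iterate exceeds $2.99$.*

Write $P=p_0+p_1x+p_2x^2$ and $Q=w+q_1x$. Let $\Omega$ be the set where $w>0$ and all five coefficients are within $0.05$ of their initial values. In $\Omega$,

$$R(x)=ax+b+(R(0)-b)\frac{w}{Q(x)},\qquad a=\frac{p_2}{q_1},\quad b=\frac{p_1-aw}{q_1},$$

and $a$, $b$ and $\rho=R(1)$ differ by less than $0.01$ from $6$, $-1$ and $5$ respectively.

Call a point of $\Omega$ *balanced* if $|S(0)|=-S(1)$. Denote this number by $d$, so that $2.99<d<3.01$. If $S(0)=d$, then $S$ is strictly decreasing. If $S(0)=-d$, then $S$ is negative and strictly concave. In both cases $\|S\|=d$, and (14) is imposed only at $0$ and $1$. The starting point is balanced, with $d=3$.

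Consider a balanced point with $w\le0.01$, and put $s=\operatorname{sign}S(0)$. The constraints (14) read

$$s\xi_0-d\zeta_0+zw\le0,\qquad zQ(1)\le\xi_0+\xi_1+\xi_2-\rho(\zeta_0+\zeta_1).$$

The second gives $z<0.14$. Since $\rho>d$, its right side is maximized, subject to the first and the bounds on the coefficients, only by

$$\xi_0=-s,\quad\xi_1=\xi_2=1,\quad\zeta_0=-(1-zw)/d,\quad\zeta_1=-1 .$$

This maximum is positive and continuous in $z$. At the optimal $z$ it must equal $zQ(1)$. So $z>0$, and the solution is the one displayed. Consequently

$$sS_\lambda(0)=d\,\frac{dw-\lambda}{dw-(1-zw)\lambda}.$$

This has a pole at $\lambda^*=dw/(1-zw)<4w$, and exceeds $d$ for $\lambda<0$ and for $\lambda>\lambda^*$. Hence the minimizing $\lambda$ lies in $[0,\lambda^*)$.

Suppose that this segment stays in $\Omega$. Along it $-sS_\lambda(0)$ increases strictly from $-d$ to $+\infty$. Meanwhile $-S_\lambda(1)$ decreases strictly from $d$, being fractional linear in $\lambda$ with derivative $-z$ at $0$. The two meet at a single $\lambda'$. That point is balanced, so its error $d'$ equals their common value, while any other $\lambda$ makes one of them larger. Thus the algorithm takes $\lambda'$. The new constant term $w'$ of the denominator satisfies

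$$d'w'=\lambda'-dw<\lambda^*-dw=\frac{dzw^2}{1-zw},$$

and so $w'<w^2$.

Along each segment a coefficient changes by less than $4w$, and $4(10^{-2}+10^{-4}+10^{-8}+\cdots)<0.05$. By induction all the segments stay in $\Omega$ and all the iterates are balanced. This proves the assertion.

The denominators tend to zero at $x=0$, and no subsequence of the iterates converges uniformly. This is where the proof in [8] breaks down.
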